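\documentclass{amsart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\assign}{\leftarrow}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\fourier}{\mathcal{F}}
\newcommand{\dom}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\softO}{\widetilde{O}}

\begin{document}

\title[Division and square root in logarithmic depth]{Integer division and square root in logarithmic depth with a bounded number of multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every fixed $\eps > 0$, we divide $n$-bit integers by a circuit of depth $O(\log n)$ built from a bounded number of $n$-bit multipliers and $O(n \log^\eps n)$ Boolean gates. The same bounds hold for square roots, and for $n$-bit approximations to any fixed real algebraic function on a compact box where it is a simple root of its defining polynomial. Hence, if multiplication has circuits of depth $O(\log n)$ and size $M(n) \geq n \log^\eps n$, then these operations have circuits of depth $O(\log n)$ and size $O(M(n))$. Unconditionally, we obtain depth $O(\log n)$ together with size $O(n \log n)$.
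\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Newton's method reduces division and square root to a sequence of multiplications of geometrically increasing length. The total work is that of a few full multiplications \cite{brent}, and for power series the constant has been lowered repeatedly by cutting the operands into blocks and reusing their Fourier transforms \cite{bernstein, vdh, harvey, sergeev}. The multiplications are still performed one after another, however, and their number grows with the precision. In this paper we show that for integers a bounded number of multiplications suffices, if they are joined by small circuits of logarithmic depth.

Let $M(n)$ be the size of a family of Boolean circuits of depth $O(\log n)$ for multiplying $n$-bit integers. Newton's method gives division circuits of size $O(M(n))$ and depth $O(\log^2 n)$. Beame, Cook and Hoover \cite{bch} reached depth $O(\log n)$ with polynomial size, which was reduced to $O(n^{1+\eps})$ by H\aa stad and Leighton \cite{hl} and by Shankar and Ramachandran \cite{sr}. Reif and Tate \cite{rt} kept the size $O(M(n))$ and reduced the depth to $O(\log n \log\log n)$, using iterations of high order. Their work left open whether size $O(M(n))$ and depth $O(\log n)$ can be achieved together. Neither bound could be improved, since a product can be recovered from a bounded number of $O(n)$-bit reciprocals and additions \cite[\S 8.2]{ahu}.

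Our main result is that, for every fixed $\eps > 0$, division with remainder can be performed in depth $O(\log n)$ with $O(1)$ multipliers for $n$-bit integers and $O(n \log^\eps n)$ Boolean gates (Theorem \ref{thm:recip}). The same is true of the square root, and of any fixed real algebraic function on a compact box where it is a simple root of its defining polynomial (Theorem \ref{thm:algebraic}). The multipliers are black boxes. We therefore obtain
\[ \text{size } O(M(n) + n \log^\eps n) \quad \text{and} \quad \text{depth } O(\log n), \]
which answers the question affirmatively whenever $M(n) \geq n \log^\eps n$ for some $\eps > 0$. We also show that one may take $M(n) = O(n \log n)$, so that all of these operations have size $O(n \log n)$ and depth $O(\log n)$ unconditionally (Theorem \ref{thm:final}).

The condition $M(n) \geq n \log^\eps n$ excludes no multiplication circuit known to us. Without a restriction on depth, recent constructions have size $O(n (\log n)^{1/2 + \delta})$ for every $\delta > 0$, and there is a lower bound $\Omega(n \sqrt{\log n})$ conditional on a weak exponential time hypothesis; see \cite{tomar}, where the first such circuits are credited to Zhou. Our proofs use neither result.

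The starting point is a question at the end of Harvey's paper \cite{harvey}. His reciprocal algorithm obtains the extra term of a third-order Newton step without extra transforms, and he asks whether this can be done for every order. We prove a statement of this kind for integers. A step of order $r$, where $r$ is a small power of $\log n$, needs one transform for each of $O(r)$ blocks and one inverse transform, on $O(n)$ bits in total (Propositions \ref{prop:block} and \ref{prop:newton}). The difficulty is that an expression of degree $r$ requires $r$ times as many evaluation points, and $r$ times as much precision at each point, as these transforms provide. It turns out that both can be supplied afterwards, much more cheaply than by another transform. A bounded number of such steps raises the precision from $n/(\log n)^{O(1)}$ to $n$. The starting value may then be computed with a polylogarithmic overhead, which we achieve by Chinese remaindering in logarithmic depth and quasi-linear size (Proposition \ref{prop:crt}).

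Several ingredients come from elsewhere. Local interpolation of Fourier data underlies the nonequispaced FFT \cite{dr}, and Edelman, McCorquodale and Toledo \cite{emt} replace the twiddle factors of an FFT by fast interpolation. Polynomial transforms are due to Nussbaumer and Quandalle \cite{nq}. Their combination with resampling is the basis of the $O(n \log n)$ multiplication algorithm of Harvey and van der Hoeven \cite{hvdh}, and Proposition \ref{prop:factor} is in the same spirit. Section \ref{sec:crt} builds on Bernstein's scaled remainder tree \cite{scaled}. For parallel division of power series by evaluation and interpolation, see Bini and Pan \cite{bp}.

Our method depends on rounding, so it does not address Harvey's question in its original setting of exact arithmetic. Our circuits can be constructed in polynomial time; we do not claim the logspace uniformity proved in \cite{rt}.

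\section{Notation and complexity assumptions}
\label{sec:notation}

Boolean gates have fan-in at most two and unrestricted fan-out. Logarithms are to base $2$, the parameter $n$ is sufficiently large, and $\softO(n)$ means $n (\log n)^{O(1)}$. We fix $0 < \eps \leq 1$. Implied constants may depend on $\eps$ and on the function being computed. All constants wired into our circuits are computable in time polynomial in $n$.

A \emph{multiplier} is a gate that returns the product of two $n$-bit integers. We call a family of circuits \emph{lean} if it has $O(1)$ multipliers, $O(n \log^\eps n)$ Boolean gates, and depth $O(\log n)$. Sums and products of two $O(n)$-bit integers have lean circuits, and a composition of boundedly many lean circuits is lean.

For a polynomial $A$, let $\|A\|$ be the sum of the absolute values of its coefficients. Put $\omega_K^t = e^{2\pi i t/K}$ for real $t$. For a power of two $N$, let $\Omega_N$ be the set of roots of $z^N + 1$, and let $\fourier_N$ be the matrix taking the coefficients of a polynomial of degree less than $N$ to its values on $\Omega_N$. Its entries are $\omega_{2N}^{(2a+1)j}$, and $\fourier_N^{-1} = N^{-1} \fourier_N^*$.

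Real and complex numbers are stored in fixed point. To apply a matrix \emph{at precision $p$} means to accept a vector whose entries have $O(p)$ bits on either side of the point, and to return its image with error at most $2^{-p}$ in the Euclidean norm. We always take $p \geq 2$, and $p$ at least the logarithm of the dimension.

We use the following standard facts; see \cite{wegener} for the first two.
\begin{enumerate}
\item[(A)] A sum of $k$ integers of $p$ bits has circuits of size $O(k(p + \log k))$ and depth $O(\log kp)$. If residues modulo $2^p$ are kept in carry-save form, an addition or subtraction takes size $O(p)$ and depth $O(1)$.
\item[(B)] A product of two $p$-bit integers has circuits of size $O(p \log^2 p)$ and depth $O(\log p)$ \cite{ss}.
\item[(C)] The product of $p$ integers of $p$ bits, and division with remainder of $p$-bit integers, have circuits of size $p^{O(1)}$ and depth $O(\log p)$ \cite{bch}.
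\item[(D)] Suppose that a circulant matrix of order $K$ has entries of absolute value $2^{O(p)}$, supported on $m$ cyclically consecutive diagonals. It can be applied at precision $p$ in size $O(Kp \log^2 (mp))$ and depth $O(\log mp)$. For this, cut the input into segments of length $\min(m, K)$, and use Kronecker substitution and (B) on each.
\item[(E)] Either of $\fourier_N^{\pm 1}$ can be applied at precision $p$ to $r$ vectors using $O(1)$ products of $O(rNp)$-bit integers and $O(rNp \log^2 p)$ further gates, in depth $O(\log rNp)$. Indeed, the identity $2aj = a^2 + j^2 - (a-j)^2$ expresses the transform through diagonal scalings and convolution with a fixed sequence \cite{bluestein}. The $r$ convolutions become one if the vectors are concatenated with gaps of $2N$ zeros.
\end{enumerate}

\section{Resampling Fourier transforms}
\label{sec:resampling}

This section shows how to move the evaluation points of a transform and how to increase its precision. No multipliers are used. We begin with a form of Stirling's interpolation formula.

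\begin{lem}
\label{lem:local}
Let $0 < \eta \leq 1/2$ and $p \geq 1$. There is an integer $m = O(\eta^{-2}(p + \log \eta^{-1}))$ such that for each $\tau \in [-1,1]$ there is a trigonometric polynomial $c^\tau(\theta) = \sum_{|l| \leq m} c^\tau_l e^{il\theta}$ with $\sum_l |c^\tau_l| \leq 3m$ and
\[ |c^\tau(\theta) - e^{i\tau\theta}| \leq 2^{-p} \qquad (|\theta| \leq (1 - \eta)\pi). \]
\end{lem}
\begin{proof}
Put $\sigma = \sin^2(\theta/2)$. For $|\theta| < \pi$ we have the hypergeometric expansions \cite[15.1.16--17]{as}
\begin{align*}
 \cos \tau\theta & = \sum_{j \geq 0} \sigma^j \prod_{l=0}^{j-1} \frac{l^2 - \tau^2}{(l + \frac12)(l+1)}, &
 \sin \tau\theta & = \tau \sin\theta \sum_{j \geq 0} \sigma^j \prod_{l=1}^{j} \frac{l^2 - \tau^2}{l(l + \frac12)}.
\end{align*}
The products have absolute value at most $2$ and $1$ respectively. Define $c^\tau$ by keeping the terms with $j < m$ in $\cos\tau\theta + i \sin\tau\theta$. Each of $\sigma$ and $\sin\theta$ is a trigonometric polynomial of degree one whose coefficients have absolute sum $1$. This gives the bounds on the degree and coefficients of $c^\tau$. In the stated range $\sigma \leq 1 - \sin^2(\pi\eta/2) \leq 1 - \eta^2$, so the error is at most $3\eta^{-2}(1 - \eta^2)^m$.
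\end{proof}

Given powers of two $L$ and $g$, take $\eta = 1/2$, so that $m = O(p)$, and define a $gL \times L$ matrix $U$ by
\[ (Uv)_{ga + e} = \sum_{|l| \leq m} c^{e/g}_l v_{a + l \bmod L} \qquad (0 \leq a < L,\ 0 \leq e < g). \]
Applying the lemma with $\theta = 2\pi j/L$ shows that
\begin{equation}
\label{eq:upsample}
 U (\omega_L^{aj})_{0 \leq a < L} = (\omega_{gL}^{aj})_{0 \leq a < gL} + \text{an error of at most $2^{-p}$ per entry}
\end{equation}
for every integer $j$ with $|j| \leq L/4$. We call $U$ the \emph{upsampling matrix} of accuracy $2^{-p}$. It has $O(p)$ nonzero entries per row and $O(gp)$ per column.

The next lemma needs no gap between the degree and the number of points. For $|\tau| \leq 1$, let $H_\tau$ be the matrix that takes $(A(\omega_K^a))_a$ to $(A(\omega_K^{a + \tau}))_a$ whenever $\deg A < K$. It is a circulant with eigenvectors $f_j = (\omega_K^{aj})_a$ and eigenvalues $\omega_K^{\tau j}$, for $0 \leq j < K$. In particular it is unitary, with inverse $H_{-\tau}$. By rotating the variable, we may use it to pass between any two cosets of the $K$th roots of unity in the unit circle.

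\begin{lem}
\label{lem:shift}
If $K$ is a power of two, then $H_\tau$ can be applied at precision $p$ in size $O(Kp \log^2 p)$ and depth $O(\log Kp)$.
\end{lem}
\begin{proof}
Let $g$ be the least power of two with $g \geq p^2$. If $K \leq g$, use (D). Otherwise put $L = K/g$, and let $p'$ be a sufficiently large constant multiple of $p$.

Take $c^\tau$ from Lemma \ref{lem:local} with $\eta = 1/(2g)$ and accuracy $2^{-p'}$. Let $C$ be the circulant with eigenvalue $e^{i\pi\tau} c^\tau(2\pi j/K - \pi)$ on $f_j$. It is supported on $p^{O(1)}$ consecutive diagonals. Write
\[ H_\tau - C = K^{-1} \sum_{j \bmod K} \Delta_j f_j f_j^*. \]
Then $|\Delta_j| \leq p^{O(1)}$ for all $j$, and $|\Delta_j| \leq 2^{-p'}$ unless $j$ has a representative with $|j| \leq L/4$. For these exceptional $j$, put $f'_j = (\omega_L^{aj})_a$. By \eqref{eq:upsample} we may replace $f_j$ by $U f'_j$, where $U$ has accuracy $2^{-p'}$. Thus, up to an error of $p^{O(1)} 2^{-p'}$ in each entry,
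\[ H_\tau = C + U C' U^*, \qquad C' = K^{-1} \sum_{|j| \leq L/4} \Delta_j f'_j (f'_j)^*. \]

The matrix $C'$ is a circulant of order $L$. Since $p \geq \log K$, by (D) it costs $O(Lp \log^2(Kp)) = O(Lp^3) = O(Kp)$ gates. Each of $U$ and $U^*$ consists of $g$ circulants of order $L$ with $O(p)$ diagonals, followed in the case of $U^*$ by sums of $g$ terms. Hence $C$, $U$ and $U^*$ each cost $O(Kp \log^2 p)$ gates. All four matrices have norm $2^{O(p)}$, so working precision $O(p)$ suffices. Each is applied in depth $O(\log Kp)$.
\end{proof}

We now factor the Fourier matrix into an integral part and a unitary part, of which the second is much the cheaper.

\begin{prop}
\label{prop:factor}
For every power of two $N \geq 2$ there is a factorization $\fourier_N = V_N W_N$ with the following properties.
\begin{enumerate}
\item[(i)] The matrix $V_N$ is unitary, and $V_N^{\pm 1}$ can be applied at precision $p$ in size $O(Np \log^3 p)$ and depth $O(\log N + \log^2 p)$.
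\item[(ii)] The matrix $W_N$ has entries in $\ZZ[i]$. For $p \geq \log N$, it can be applied exactly to $O(p)$-bit Gaussian integers in size $O(Np \log N)$ and depth $O(\log Np)$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $\Omega_2 = \{i, -i\}$, we may take $V_2 = I$ and $W_2 = \fourier_2$. For $N \geq 4$, write $N = KK'$ with $K \in \{K', 2K'\}$. Given $A$ of degree less than $N$, write $A(z) = \tilde A(z, z^K)$, where $\tilde A(y, x)$ has degree less than $K$ in $y$ and less than $K'$ in $x$. For odd $e$ with $0 < e < 2K'$, put
\[ A_e(y) = \tilde A(y, y^{eK/K'}) \bmod (y^K + 1). \]
The map $R \colon A \mapsto (A_e)_e$ has an integer matrix.

If $y \in \Omega_K$, then $y^{K/K'}$ has order $2K'$, so its odd powers run through $\Omega_{K'}$. The values of the $A_e$ on $\Omega_K$ are therefore, in some order, the values of $\tilde A$ on $\Omega_K \times \Omega_{K'}$. For each $x \in \Omega_{K'}$, a matrix $H_\tau$ of order $K$ converts the values $\tilde A(y, x)$ with $y^K = -1$ into those with $y^K = x$. Together the latter are exactly the values of $A$ on $\Omega_N$. Hence
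\[ \fourier_N = S \, (I_{K'} \otimes \fourier_K) \, R, \]
where $S$ is, up to permutations, a direct sum of $K'$ matrices $H_\tau$. Define $V_N = S (I_{K'} \otimes V_K)$ and $W_N = (I_{K'} \otimes W_K) R$.

The recursion replaces $\log N$ by $\lceil \frac12 \log N \rceil$. It has $O(\log p)$ levels, over which the values of $\log K$ sum to $O(\log N)$. By Lemma \ref{lem:shift}, each level of $V_N^{\pm 1}$ has size $O(Np \log^2 p)$ and depth $O(\log K + \log p)$. The levels are unitary, so their errors merely add. This proves (i).

The map $R$ evaluates a polynomial in $x$ at the odd powers of $y^{K/K'}$, modulo $y^K + 1$. A radix-two FFT does this in $\log K'$ layers of $N$ additions and subtractions, because multiplication by a power of $y$ is a signed permutation. Including the final factors $\fourier_2$, the matrix $W_N$ requires $\log N$ such layers. All intermediate values have $O(p)$ bits. We use carry-save form throughout and convert to binary at the end, which proves (ii).
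\end{proof}

\begin{rem}
If $A$ has integer coefficients, then $V_N^{-1} \fourier_N A = W_N A$ is a vector of Gaussian integers. It can be recovered exactly from any approximation to $\fourier_N A$ with Euclidean error at most $1/8$, by applying $V_N^{-1}$ and rounding. Applying $V_N$ then gives $\fourier_N A$ to whatever precision we wish. This procedure never applies $W_N$.
\end{rem}

The size bound in the next statement is that of \cite{hvdh}. We include a proof because we also need the depth.

\begin{prop}
\label{prop:mult}
Multiplication of $n$-bit integers has Boolean circuits of size $O(n \log n)$ and depth $O(\log n)$.
\end{prop}
\begin{proof}
Cut the operands into digits of $\lceil \log n \rceil$ bits, and multiply the resulting polynomials by evaluation and interpolation on $\Omega_N$, where $N = O(n/\log n)$ exceeds the degree of their product. Precision $p = O(\log n)$ suffices to recover its coefficients by rounding. The inverse transform is obtained from $\fourier_N$ by conjugation and diagonal scalings, and a fixed-point vector is a scaled vector of Gaussian integers. Thus Proposition \ref{prop:factor} performs all three transforms within the stated bounds. The pointwise products cost $O(Np \log^2 p)$ gates, and releasing the carries amounts to adding $O(1)$ integers of $O(n)$ bits.
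\end{proof}

\section{Blockwise evaluation of straight-line programs}
\label{sec:block}

A \emph{program} is a sequence of additions, subtractions and multiplications, starting from its inputs. Its \emph{length} is the number of operations. We give each input formal degree $1$, each sum or difference the larger of the degrees of its operands, and each product their sum. The \emph{degree} of the program is the largest formal degree that occurs.

Let $r$ be a power of two, and let $s$ and $\lambda$ be integers with
\begin{equation}
\label{eq:params}
 s \geq \sqrt n, \qquad rs = O(n), \qquad r \leq \lambda \leq \sqrt{\log n}.
\end{equation}
Algorithm \ref{algo:block} evaluates a program of degree $r$ on $r$ blocks of about $s$ bits. It calls the multipliers in only two places, however many products the program contains. Put
\[ \beta = \lceil \log n \rceil + 1, \qquad b = r\beta, \qquad p = 6b, \]
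and let $N$ be the least power of two with $(N-1)\beta \geq s$. Then $Np = O(n)$ and $\log p = O(\log\log n)$. Finally, put
\[ \gamma(z) = \frac1r \sum_{e=0}^{r-1} 2^{(r-e)\beta} z^{-e}. \]

\begin{algorithm}
\DontPrintSemicolon
\caption{Blockwise evaluation}
\label{algo:block}
\KwIn{At most $r$ numbers in $2^{-s}\ZZ$ of absolute value at most $n$, the inputs of a given program $\Gamma$ of degree at most $r$ and length at most $\lambda$}
\KwOut{The exact result of $\Gamma$}
\medskip
Write each input as $A(2^{-\beta})$, where $A \in \ZZ[z]$ has degree less than $N$ and coefficients of absolute value less than $2^\beta$\;
Using multipliers, compute every $\fourier_N A$ with Euclidean error at most $1/8$\nllabel{line:forward}\;
\For{each input polynomial $A$}{
  Apply $V_N^{-1}$, round to Gaussian integers, and apply $V_N$\nllabel{line:extend}\;
  Use Lemma \ref{lem:shift} to obtain the values of $A$ on $\Omega_{rN}$\nllabel{line:resample}\;
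}
\lFor{$z \in \Omega_{rN}$}{$G(z) \assign$ the result of $\Gamma$ on the values $A(z)$\nllabel{line:pointwise}}
\lFor{$w \in \Omega_N$}{$B(w) \assign \sum_{z^r = w} \gamma(z) G(z)$\nllabel{line:fold}}
Using multipliers, apply $\fourier_N^{-1}$, and round to obtain $B \in \ZZ[w]$\nllabel{line:inverse}\;
\Return $2^{-b} B(2^{-b})$\;
\end{algorithm}

\begin{prop}
\label{prop:block}
Under the assumptions \eqref{eq:params}, Algorithm \ref{algo:block} evaluates $\Gamma$ exactly. It is realized by a circuit of depth $O(\log n)$ with $O(1)$ multipliers and $O(n \lambda^2 (\log\log n)^3)$ Boolean gates.
\end{prop}
\begin{proof}
First ignore rounding errors. Running $\Gamma$ on the input polynomials gives a polynomial $G \in \ZZ[z]$ of degree less than $rN$, and the required result is $G(2^{-\beta})$. Write $G(z) = \sum_{e < r} z^e G_e(z^r)$ with $\deg G_e < N$. Since $G_e(w) = r^{-1} \sum_{z^r = w} z^{-e} G(z)$, line \ref{line:fold} computes the values of the integer polynomial
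\[ B(w) = \sum_{e < r} 2^{(r-e)\beta} G_e(w). \]
This has degree less than $N$ and satisfies $B(2^{-b}) = 2^b G(2^{-\beta})$, as required.

Next we bound the sizes. Each input polynomial has $\|A\| \leq N 2^\beta \leq 2^{2\beta}$. By induction, if the $l$th operation has formal degree $d$, then its result has norm at most $2^{(2\beta + 2l)d}$. Since $2\lambda \leq \beta$, all intermediate polynomials have norm at most $2^{3b}$, and $\|B\| \leq 2^{4b}$.

Now consider the errors. The rounding in line \ref{line:extend} gives $W_N A$ exactly, by the remark after Proposition \ref{prop:factor}. The set $\Omega_{rN}$ is a union of $r$ cosets of the $N$th roots of unity. Performing lines \ref{line:extend} and \ref{line:resample} at precision $p + 1$ therefore gives every $A(z)$ with error at most $2^{-p}$.

In line \ref{line:pointwise} we round each product with error at most $2^{-p}$. We claim that the $l$th result, if of formal degree $d$, has error at most $2^{(2\beta + 2l)d - p}$. Put $E = 2\beta + 2(l-1)$. Inductively, an operand of degree $d'$ has absolute value at most $2^{Ed'}$ and error at most $2^{Ed' - p}$. The error of a sum or a rounded product is then at most $4 \cdot 2^{Ed - p}$, which proves the claim. So $G(z)$ has error at most $2^{3b - p}$. As $|\gamma(z)| \leq 2^b$, the error in $B(w)$ is $O(r 2^{4b - p}) = O(r 2^{-2b})$. Each row of $\fourier_N^{-1}$ has absolute sum $1$, so line \ref{line:inverse} recovers $B$ exactly.

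It remains to count gates. Line \ref{line:forward} transforms at most $r$ vectors at precision $O(\beta)$, and line \ref{line:inverse} transforms one vector at precision $p$. By (E), each needs $O(1)$ products of $O(n)$-bit integers and $O(n \log^2 p)$ further gates. Line \ref{line:extend} costs $O(rn \log^3 p)$ gates in total, line \ref{line:resample} costs $O(r^2 n \log^2 p)$, and lines \ref{line:pointwise} and \ref{line:fold} cost $O(\lambda r n \log^2 p)$. The last line is a sum of $O(1)$ signed numbers of $O(n)$ bits, since the coefficients of $B$ have $O(b)$ bits. Line \ref{line:pointwise} has depth $O(\lambda \log p) = O(\log n)$, and every other line also has depth $O(\log n)$.
\end{proof}

\section{Newton steps of unbounded order}
\label{sec:newton}

Fix a polynomial $P(x, Y)$ with integer coefficients, where $x$ is a tuple of variables, and write $P_Y = \partial P/\partial Y$. Fix also a compact box $\dom$ with dyadic corners and a continuous function $\varphi \colon \dom \to \RR$ such that
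\begin{equation}
\label{eq:simple}
 P(x, \varphi(x)) = 0, \qquad P_Y(x, \varphi(x)) \neq 0 \qquad (x \in \dom).
\end{equation}
By the implicit function theorem, $\varphi$ is Lipschitz. To compute $\varphi$ \emph{to $n$ bits} means to accept $x \in \dom$ with $n$ fractional bits in each coordinate, and to return $\varphi(x)$ with error at most $2^{-n}$. The main examples are $P = xY - 1$ on $[1,2]$ and $P = Y^2 - x$ on $[1,4]$.

To improve an $s$-bit approximation, we cut $x$ into blocks of $s$ bits, treat the radix $2^{-s}$ as a formal variable, and solve the equation as a power series in that variable. The $j$th coefficient of the solution has degree only $O(j)$ in the blocks.

\begin{prop}
\label{prop:newton}
Let $r = 2 \lceil (\log n)^{\eps/5} \rceil$, and let $s \geq \sqrt n$ satisfy $rs = O(n)$. There is a lean circuit which, given $x \in \dom$ with $O(n)$ fractional bits and $y, u \in 2^{-s}\ZZ$ with
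\[ y = \varphi(x) + O(2^{-s}), \qquad u = P_Y(x, \varphi(x))^{-1} + O(2^{-s}), \]
computes $\varphi(x)$ with error at most $2^{-rs/2}$.
\end{prop}
\begin{proof}
Put $X = 2^{-s}$ and write $x = \sum_{j \geq 0} x_{[j]} X^j$, where the coordinates of $x_{[j]}$ lie in $2^{-s}\ZZ$, and in $[0,1)$ if $j \geq 1$. Let $\xi(t) = \sum_{j \geq 1} x_{[j]} t^j$. Define
\begin{gather*}
 e = P(x_{[0]}, y)/X, \qquad \rho = (1 - u P_Y(x_{[0]}, y))/X, \\
 T(\xi, w) = P(x_{[0]} + \xi, y + w) - P(x_{[0]}, y) - P_Y(x_{[0]}, y) w, \\
 \Phi(t, \xi, w) = -uet + \rho t w - u T(\xi, w).
\end{gather*}
The polynomial $\Phi$ has bounded degree. Its coefficients are $O(1)$, have $O(s)$ fractional bits, and can be computed exactly by a lean circuit. Neither of the monomials $1$ and $w$ occurs in $\Phi$, and
\begin{equation}
\label{eq:fixed}
 \Phi(X, \xi(X), w) = w - u P(x, y + w).
\end{equation}

The coordinates of $\xi(t)$ are at most $2|t|$ in absolute value for complex $|t| \leq 1/2$. Hence there are constants $0 < \kappa_1, \kappa_2 \leq 1/2$ such that
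\[ |\Phi(t, \xi(t), 0)| \leq \kappa_2/2, \qquad |\Phi_w(t, \xi(t), w)| \leq 1/2 \qquad (|t| \leq \kappa_1,\ |w| \leq \kappa_2). \]
Thus $w \mapsto \Phi(t, \xi(t), w)$ is a contraction of the disc $|w| \leq \kappa_2$. Its fixed point is an analytic function $w(t) = \sum_{j \geq 1} w_j t^j$, and $|w_j| \leq \kappa_1^{-j}$ by Cauchy's estimate. For large $n$ we have $X \leq \kappa_1/2$, and \eqref{eq:fixed} and uniqueness give $w(X) = \varphi(x) - y$. Therefore
\[ \Bigl| \varphi(x) - y - \sum_{j=1}^{r-1} w_j X^j \Bigr| \leq 2 (X/\kappa_1)^r \leq 2^{-rs/2}. \]

We compute the sum by a program whose $O(r)$ inputs are $X$, the coefficients of $\Phi$, and the coordinates of $x_{[1]}, \ldots, x_{[r-1]}$. Comparing coefficients of $t^j$ in $w(t) = \Phi(t, \xi(t), w(t))$ expresses $w_j$ through $w_1, \ldots, w_{j-1}$. We keep the coefficients found so far of each of the boundedly many products of series needed to form the right side. Each new coefficient then takes $O(r)$ operations, so the program has length $O(r^2)$.

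We claim that $w_j$ has formal degree at most $3j - 1$. A term contributing to $w_j$ is a coefficient of $\Phi$ times $k$ coefficients of the series $\xi(t)$ and $w(t)$. Their indices are positive and sum to $j - a$, where $a \in \{0,1\}$ is the exponent of $t$ in the monomial of $\Phi$ concerned. By induction, the term has degree at most $1 + 3(j - a) - k$, which suffices if $a = 1$ or $k \geq 2$. Otherwise $a = 0$ and $k = 1$, the single factor is a coordinate of $x_{[j]}$, and the degree is $2$. This proves the claim, and the whole program has degree at most $4r$.

Apply Proposition \ref{prop:block}, with $r$ and $s$ enlarged by bounded factors and with $\lambda = O(r^2)$. The number of Boolean gates is $O(n r^4 (\log\log n)^3) = O(n \log^\eps n)$.
\end{proof}

\begin{rem}
For $P = xY - 1$ we may take $u = y$. Then $y + w(t) = y(1 - \delta + \delta^2 - \cdots)$, where $\delta(t) = et + y\xi(t)$ and $\delta(X) = xy - 1$. This is the series considered in the last remark of \cite{harvey}.
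\end{rem}

\section{Chinese remaindering}
\label{sec:crt}

The starting values for Proposition \ref{prop:newton} will be computed modulo small primes. The usual conversion trees are too deep for this purpose, because every level performs a long multiplication. We avoid this by releasing no carries inside the tree. The digits then grow to only $O(\log^2 n)$ bits, and the data can stay in the Fourier domain from one level to the next.

\begin{prop}
\label{prop:crt}
There is a set of $\softO(n)$ odd primes of $O(\log n)$ bits, with product $Q > 2^n$, such that conversion in either direction between an integer $0 \leq x < Q$ and its residues has Boolean circuits of size $\softO(n)$ and depth $O(\log n)$.
\end{prop}
\begin{proof}
Let $k$ be the least power of two with $k \geq \log n$, and let $h$ be least with $k^h \geq n$. Then $h = O(\log n/\log\log n)$. Place the first $k^h$ odd primes at the leaves of a complete $k$-ary tree of height $h$. They are less than $2^\ell$ for a power of two $\ell = O(\log n)$.

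Let $Q_v$ be the product of the primes below a vertex $v$. If $v$ has parent $v'$, let $C_v(z)$ be the polynomial with coefficients in $\{0,1\}$ and $C_v(2) = Q_{v'}/Q_v$. For a leaf $q$ and $0 \leq j \leq h$, let $E_{q,j}$ be the product of the $C_v$ over the vertices of height less than $j$ on the path from $q$ to the root. Put $L_j = 8\ell k^j$ and $L = L_h = \softO(n)$. Then
\[ \deg E_{q,j} \leq \ell(k + \cdots + k^j) \leq L_j/4, \qquad \|E_{q,j}\| \leq L^h = 2^{O(\log^2 n)}. \]
The polynomial $E_q = E_{q,h}$ satisfies $E_q(2) = Q/q$. Let $\Lambda$ be the $L \times k^h$ integer matrix whose columns list the coefficients of the $E_q$.

We first show that $\Lambda$ and its transpose can be applied exactly to vectors of $O(\log n)$-bit integers within the stated bounds. Put $p = \lceil \log^3 n \rceil$. At level $j$ we use vectors of length $L$, with one segment of length $L_j$ for each vertex of height $j$. Let $e_{q,j}$ contain the values $E_{q,j}(\omega_{L_j}^a)$ in the segment of the ancestor of $q$, and zeros elsewhere. Let $S_0$ repeat each coordinate $L_0$ times, so that it takes the $q$th unit vector to $e_{q,0}$. For $j \geq 1$, let $S_j$ be the following map: upsample each segment $v$ by a factor $k$ with accuracy $2^{-p}$, multiply pointwise by the constants $C_v(\omega_{L_j}^a)$, and add the segments having a common parent. By \eqref{eq:upsample}, the entries of $S_j e_{q,j-1} - e_{q,j}$ are at most $2^{-p + O(\log^2 n)}$ in absolute value.

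The inverse cyclic Fourier transform of length $L$ takes $e_{q,h}$ to the $q$th column of $\Lambda$. Grouping the layers of a radix-two FFT, $\log k$ at a time, factors it into $O(h)$ matrices with at most $k$ nonzero entries in each row and column. Together with $S_0, \ldots, S_h$, we have $O(h)$ matrices, each with $O(kp)$ nonzero entries per row and column, all of absolute value $n^{O(1)}$. Any product of consecutive factors has norm $n^{O(h)} = 2^{O(\log^2 n)}$. So the full product differs from $\Lambda$ by $2^{-p + O(\log^2 n)}$, and the same bound covers the errors from working with $p$ fractional bits. Each factor, or its transpose, can be applied in size $\softO(n)$ and depth $O(\log kp) = O(\log\log n)$. The total depth is $O(\log n)$, and a final rounding gives the exact result.

Suppose that the residues $x_q$ are given. Compute $c_q = x_q (Q/q)^{-1} \bmod q$ by (C), and apply $\Lambda$ to obtain $\sum_q c_q E_q(z)$. Its value at $z = 2$ is a sum of $O(\log^2 n)$ integers of $\softO(n)$ bits, and is congruent to $x$ modulo $Q$. Since $Q$ is a constant of the circuit, reduction modulo $Q$ needs only a stored reciprocal, two products by (B), and a correction.

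Conversely, suppose that $x$ is given. One product with a stored constant gives bits $\xi_1, \ldots, \xi_L$ such that $\xi = \sum_j \xi_j 2^{-j}$ is within $2^{1-L}$ of $x/Q$. Put $\xi_j = 0$ for $j > L$. Since $Q < 2^{L/8}$, the number $\xi E_q(2)$ is within $2^{1 - 7L/8}$ of $x/q$. Discarding integer terms gives
\[ \xi E_q(2) \equiv \sum_{t \geq 1} 2^{-t} \sigma_{q,t} \pmod 1, \qquad \sigma_{q,t} = \sum_{j=0}^{L-1} \Lambda_{j,q} \, \xi_{j+t}. \]
The terms with $t > p$ contribute at most $2^{-p} \|E_q\|$. The others are obtained by $p$ parallel applications of the transpose of $\Lambda$. We then know $x/q$ modulo $1$ with error less than $1/(4q)$. Multiplying by $q$, rounding, and reducing modulo $q$ gives $x_q$.
\end{proof}

\section{Reciprocal}
\label{sec:recip}

Residues do not permit truncation. We therefore truncate the input in advance, once for each step of the iteration, and keep the iterates exact. If the degree of the iteration equals its order, their length exceeds their accuracy by only a polylogarithmic factor. In this section and the next, $k = \lceil \log n \rceil$ and $h$ is least with $k^h \geq n$, so that again $h = O(\log n/\log\log n)$.

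\begin{prop}
\label{prop:recip-start}
The function $1/x$ on $[1,2]$ can be computed to $n$ bits by Boolean circuits of size $\softO(n)$ and depth $O(\log n)$.
\end{prop}
\begin{proof}
For $0 \leq j \leq h$, let $x_j$ be $x$ truncated to $k^j + 3$ fractional bits. From a fixed table choose $y_0 \in 2^{-4}\ZZ$ with $|1 - x_0 y_0| \leq 1/8$, and define
\[ y_j = y_{j-1} \sum_{l=0}^{k-1} (1 - x_j y_{j-1})^l. \]
We claim that $|1 - x_j y_j| \leq 2^{-k^j - 2}$. If this holds for $j - 1$, then $0 < y_{j-1} < 2$, so $|1 - x_j y_{j-1}| \leq 2^{-k^{j-1} - 1}$. The claim follows from $1 - x_j y_j = (1 - x_j y_{j-1})^k$. In particular $|y_h - 1/x| \leq 2^{-n}$.

The number $y_j$ has $D_j$ fractional bits, where $D_0 = 4$ and $D_j = k D_{j-1} + (k-1)(k^j + 3)$. Thus $D_j/k^j$ increases by $O(k)$ at each step, and $D_h = O(hk^{h+1}) = \softO(n)$. Use Proposition \ref{prop:crt}, with $D_h + 1$ in place of $n$, to reduce the numerators of $y_0$ and of all the $x_j$ in parallel. The primes are odd, so the recurrence can be run modulo each of them. By (C), one step takes size $(\log n)^{O(1)}$ per prime and depth $O(\log\log n)$. The $h$ steps therefore take depth $O(\log n)$. Finally, reconstruct the integer $2^{D_h} y_h$.
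\end{proof}

\begin{thm}
\label{thm:recip}
For every fixed $\eps > 0$, the reciprocal on $[1,2]$ to $n$ bits, and the quotient and remainder of two $n$-bit integers with nonzero divisor, can be computed in depth $O(\log n)$ with $O(1)$ multipliers and $O(n \log^\eps n)$ Boolean gates.
\end{thm}
\begin{proof}
We may assume that $\eps \leq 1$. Choose $C$ such that the circuits of Proposition \ref{prop:recip-start} have size $O(n \log^C n)$. Let $r$ be as in Proposition \ref{prop:newton}, and put
\[ J = \lceil 5C/\eps \rceil, \qquad s_0 = \lceil (n+1) (r/2)^{-J} \rceil, \qquad s_j = (r/2)^j s_0. \]
Then $\sqrt n \leq s_0 = O(n/\log^C n)$ and $n + 1 \leq s_J = O(n)$. Apply Proposition \ref{prop:recip-start} to the first $s_0$ fractional bits of $x$. This uses $O(n)$ gates, and after rounding gives $y \in 2^{-s_0}\ZZ$ within $O(2^{-s_0})$ of $1/x$. For $j = 0, \ldots, J - 1$, apply Proposition \ref{prop:newton} with $s = s_j$ and $u = y$, and replace $y$ by the result rounded to $s_{j+1}$ fractional bits. Its error is at most $2^{1 - s_{j+1}}$, which at the end is at most $2^{-n}$. Since $J$ is a constant, the circuit is lean.

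To divide $a$ by $b > 0$, write $b = 2^e x$ with $1 \leq x < 2$. A parallel prefix circuit of linear size isolates the leading bit of $b$, and reversing its output gives $2^{n-1-e}$. Shifts by $e$ places can therefore be made with a multiplier. Computing $1/x$ to $n + 2$ bits and multiplying by $2^{-e} a$ gives $a/b$ with error at most $1/4$. The integer part of this approximation differs from the quotient by at most one. One more product and $O(1)$ additions and comparisons give the exact quotient and remainder.
\end{proof}

\section{Square root and other algebraic functions}
\label{sec:algebraic}

For a general $\varphi$ we again need a starting iteration whose degree equals its order. We obtain one by raising an approximate idempotent to powers modulo the defining polynomial, as in the root-finding method of Sebasti\~ao e Silva \cite{silva}, while refining the modulus at each step.

\begin{prop}
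\label{prop:algebraic-start}
A fixed function $\varphi$ satisfying \eqref{eq:simple} can be computed to $n$ bits by Boolean circuits of size $\softO(n)$ and depth $O(\log n)$.
\end{prop}
\begin{proof}
It suffices to achieve error $O(2^{-n})$. By compactness, it also suffices to treat a small neighborhood of each point $x^* \in \dom$, since $O(1)$ leading bits of $x$ select a member of a finite cover.

We first make the polynomial monic. Let $d = \deg_Y P$, and choose an integer $c$ with $P(x^*, c) \neq 0$. For $x$ near $x^*$, the number $1/(\varphi(x) - c)$ is a simple root of
\[ R_a(Y) = Y^d + a_{d-1} Y^{d-1} + \cdots + a_0 = \frac{Y^d P(x, c + 1/Y)}{P(x, c)}. \]
Proposition \ref{prop:recip-start} lets us approximate the vector $a$, and recover $\varphi(x)$ from this root. It therefore remains to compute a simple real root $\psi(a)$ of $R_a$, depending analytically on $a$ in a small neighborhood of a fixed vector $a^*$. We use the maximum norm for $a$.

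The polynomial
\[ e_a(Y) = \frac{R_a(Y)}{(Y - \psi(a)) R_a'(\psi(a))} \]
is Lipschitz in $a$. It satisfies $e_a(\psi(a)) = 1$, and $v e_a \equiv v(\psi(a)) e_a \pmod{R_a}$ for every polynomial $v$. Call a real polynomial $v$ of degree less than $d$ \emph{$\eta$-close at $a$} if $v = \mu(e_a + w)$ with $\mu \neq 0$ and $\|w\| \leq \eta$.

We claim that there is a constant $\kappa$ with the following property: if $v$ is $\eta$-close at $a$, and $|a' - a| \leq \eta \leq 2^{-\kappa}$, then $v^k \bmod R_{a'}$ is $(2^\kappa \eta)^k$-close at $a'$. Indeed, $v = \mu(e_{a'} + w')$ with $\|w'\| = O(\eta)$. Put $\alpha = w'(\psi(a')) = O(\eta)$ and $w'' = (w' - \alpha e_{a'})/(1 + \alpha)$. Then $\|w''\| = O(\eta)$ and $w'' e_{a'} \equiv 0$, so
\[ v^k \equiv \mu^k (1 + \alpha)^k \bigl(e_{a'} + (w'')^k\bigr) \pmod{R_{a'}}. \]
Multiplication modulo $R_{a'}$ is a bilinear map of bounded norm, and the claim follows.

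Take $\kappa$ to be an integer, and let $a^{(j)}$ be $a$ truncated to $k^j + 2\kappa$ fractional bits. By enlarging $\kappa$ and restricting $a$ to a smaller neighborhood, we ensure that the claim applies to all the $a^{(j)}$. Put $\eta_j = 2^{-k^j - 2\kappa}$. From a fixed table choose $v_0$ with dyadic coefficients that is $\eta_0$-close at $a^{(0)}$, and define
\[ v_j = v_{j-1}^k \bmod R_{a^{(j)}} \qquad (1 \leq j \leq h). \]
Since $|a^{(j)} - a^{(j-1)}| \leq \eta_{j-1}$ and $(2^\kappa \eta_{j-1})^k \leq \eta_j$, each $v_j$ is $\eta_j$-close at $a^{(j)}$. Write $[v]$ for the coefficient of $Y^{d-1}$ in $v$. The number $[e_a] = 1/R_a'(\psi(a))$ is bounded away from zero, and $Y e_a \equiv \psi(a) e_a$. Hence
\begin{equation}
\label{eq:ratio}
 \frac{[Y v_h \bmod R_{a^{(h)}}]}{[v_h]} = \psi(a^{(h)}) + O(\eta_h) = \psi(a) + O(2^{-n}).
\end{equation}

We compute $v_h$ exactly. Reducing $v_{j-1}^k$ takes at most $kd$ steps of long division, so the number $D_j$ of fractional bits in $v_j$ satisfies $D_j \leq k D_{j-1} + kd(k^j + 2\kappa)$. Thus $D_h = \softO(n)$. Also $\|v_j\| \leq (C_0 \|v_{j-1}\|)^k$ for a constant $C_0$, so $\|v_h\| \leq 2^{O(k^h)}$. The coefficients of $2^{D_h} v_h$ are therefore integers of $\softO(n)$ bits. As before, we find them by running the recurrence modulo the primes of Proposition \ref{prop:crt}.

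To perform one step modulo a prime, lift its data to integer polynomials $v$ and $R$ with $O(\log n)$-bit coefficients and $R$ monic. The coefficients of $v^k \bmod R$ have $O(k \log n)$ bits. For a sufficiently large power of two $Z = 2^{O(k \log n)}$, they are the signed digits in base $Z$ of the least absolute residue of $v(Z)^k$ modulo $R(Z)$. By (C), this takes size $(\log n)^{O(1)}$ and depth $O(\log\log n)$. The $h$ steps thus take depth $O(\log n)$. Finally, we evaluate \eqref{eq:ratio} by a normalizing shift, Proposition \ref{prop:recip-start} and (B).
\end{proof}

\begin{thm}
\label{thm:algebraic}
Fix $\eps > 0$ and a function $\varphi$ satisfying \eqref{eq:simple}. Then $\varphi$ can be computed to $n$ bits in depth $O(\log n)$ with $O(1)$ multipliers and $O(n \log^\eps n)$ Boolean gates. The same bounds hold for the square root with remainder of an $n$-bit integer.
\end{thm}
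\begin{proof}
Follow the proof of Theorem \ref{thm:recip}, taking the starting value from Proposition \ref{prop:algebraic-start}. Truncating $x$ for this purpose is harmless because $\varphi$ is Lipschitz. Before each of the $J$ applications of Proposition \ref{prop:newton} we must also supply $u$. The number $P_Y(x, y)$ is computed by a lean circuit. It lies within $O(2^{-s})$ of $P_Y(x, \varphi(x))$, whose absolute value is bounded above and away from zero. After a bounded shift, Theorem \ref{thm:recip} therefore provides $u$. The resulting circuit is a composition of boundedly many lean circuits.

For the square root of an integer $a > 0$, write $a = 4^e x$ with $1 \leq x < 4$, making shifts with multipliers as before. Computing $\sqrt x$ to $n + 2$ bits determines $\lfloor \sqrt a \rfloor$ to within one. A squaring and $O(1)$ additions and comparisons give the root and the remainder.
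\end{proof}

\begin{thm}
\label{thm:final}
Suppose that $n$-bit multiplication has Boolean circuits of size $M(n)$ and depth $D(n)$. Then, for every fixed $\eps > 0$, each operation in Theorems \ref{thm:recip} and \ref{thm:algebraic} has Boolean circuits of size $O(M(n) + n \log^\eps n)$ and depth $O(D(n))$. Unconditionally, each has Boolean circuits of size $O(n \log n)$ and depth $O(\log n)$.
\end{thm}
\begin{proof}
Substitute the given circuit for each multiplier. We have $D(n) \geq \log n$, since the middle bit of a product depends on at least $n$ input bits. For the last assertion, use Proposition \ref{prop:mult}.
\end{proof}

\begin{rem}
Theorem \ref{thm:final} requires no regularity of $M(n)$, because all the multipliers have the same length. The additive term matters only if, for every $\eps > 0$, the ratio $M(n)/(n \log^\eps n)$ takes arbitrarily small values. In that case we do not obtain size $O(M(n))$: the pointwise work in Algorithm \ref{algo:block} grows like a power of $r$, and $r$ must be a positive power of $\log n$ if boundedly many steps are to suffice. It would be interesting to know whether division is possible in depth $O(\log n)$ with $O(1)$ multipliers and only $O(n)$ Boolean gates.
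\end{rem}

\end{document}
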